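# Blind deconvolution of multiple sparse signals with arbitrary supports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note considers the recovery of a filter $h\in\mathbb R^L$ and of sparse inputs $x_1,\dots,x_N$ from their noiseless circular convolutions, when the supports $T_n$ are unknown, deterministic, and may differ from one input to the next. The filter is only assumed to have a nonvanishing Fourier transform. The nonzero amplitudes are independent centered Gaussians whose unknown variances lie within a ratio $M$.

If the supports share a period, exact recovery is impossible. We measure the distance to this obstruction by a number $\alpha$. We then give an algorithm, polynomial time in exact arithmetic, that with high probability recovers the filter and the inputs exactly, up to shift and scale, as soon as
$$\sum_n|T_n|\ \ge\ T_{\max}^2\cdot\mathrm{poly}(M,1/\alpha,\log NL),\qquad T_{\max}=\max_n|T_n| .$$
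For supports of comparable sizes and constant $M$ and $\alpha$, this is $N\gtrsim T_{\max}$ up to log factors, whatever the condition number of the filter. For prime $L$, every family of supports has $\alpha\ge1-T_{\max}/L$.

The proof uses the fact that the slices of the trispectrum of the inputs are multiples of Markov matrices for every choice of supports. A growth estimate in abelian groups controls the integration of their top eigenvectors. Least squares with sign-changing weights then removes the remaining error.

**Keywords:** Blind deconvolution, worst-case supports, trispectrum, phase synchronization, reweighted least squares.

## 1. INTRODUCTION

We index signals by $G=\mathbb Z_{L_1}\times\dots\times\mathbb Z_{L_p}$, with $L=|G|\ge2$, so that both time series and images are covered. Multichannel sparse blind deconvolution is the problem

$$\text{find } h \text{ and sparse } x_1,\dots,x_N\in\mathbb R^G\quad\text{such that}\quad y_n=h*x_n,\quad n=1,\dots,N. \tag{1}$$

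A solution can only be determined up to a scalar and a common shift. Recovery is always meant in that sense.

When $h$ has a convolution inverse $d$, the constraints become linear:

$$d*y_n=x_n,\quad n=1,\dots,N,\qquad \ell(d)=1. \tag{2}$$

Here the linear form $\ell$ excludes the zero solution. This formulation goes back to Gribonval et al. 2012 [2], and Ling et al. 2016 [3] solve it by least squares when the input subspaces are known. Cosse 2017 [1], which is the starting point of this note, considers unknown supports and adds an $\ell_1$ penalty. The guarantee stated there requires $L\gtrsim N\gtrsim T_{\max}^2$, random signs, and independent uniformly random supports.

Random supports are also assumed in the other main guarantees. The counts below omit log factors.

- Wang et al. 2016 [4] use $N\gtrsim L$ inputs, with sparsity $O(\sqrt L)$ and a restriction on the filter.
- At constant density, the nonconvex methods of Li et al. 2018 [5], Qu et al. 2019 [6] and Shi et al. 2019 [7] use about $L^9$, $L^5$ and $L^{4.5}$ inputs for well conditioned filters.

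Less is known for deterministic supports. When all inputs have the *same* support, Li et al. 2015 [8] identify its periodicity as an obstruction to uniqueness, and Wang et al. 2026 [9] prove approximate recovery for a nonperiodic support with Gaussian amplitudes. Mulleti et al. 2020 [10] give identifiability conditions for two sparse channels. In dictionary learning, Awasthi et al. 2018 [11] raise the question of arbitrary supports and give an efficient algorithm when part of the samples have random ones.

This note removes the randomness of the supports from problem (1), without asking them to coincide.

### 1.1 Supports in seismic data

In the seismic application described in [1], $h$ combines the source and the ghost, and $T_n$ lists the arrival times on the $n$-th trace. Arrivals follow reflectors. They come in clusters, drift from trace to trace, and stop at faults. Such supports are neither independent nor identical, so neither of the two existing models describes them. This motivates treating the supports as worst case and keeping randomness only in the amplitudes.

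### 1.2 Main Result

Write $e(at)=\exp(2\pi i\sum_k a_kt_k/L_k)$ and $\hat x[a]=\sum_t x[t]e(-at)$ for $a,t\in G$. We make three assumptions.

**(A1)** The filter $h$ is real and $\hat h[a]\ne0$ for all $a$.

**(A2)** The sets $T_n\subset G$ are fixed and not all empty. The entries $x_n[t]$ are independent centered Gaussians with variances $D_n[t]$, where $1\le D_n\le M$ on $T_n$ and $D_n=0$ elsewhere.

For the third assumption, let
$$S=\sum_n|T_n|,\qquad b(j)=\sum_n|(T_n+j)\setminus T_n| .$$

**(A3)** For some $0<\alpha\le1$ and every subgroup $H\neq\{0\}$ of $G$,
$$\frac1{|H|}\sum_{j\in H}b(j)\ge\alpha S .$$

In words, a uniformly chosen spike, moved by a uniformly chosen element of $H$, lands on a zero of its own input with probability at least $\alpha$. The zeros of $b$ form a subgroup. Hence (A3) holds for some $\alpha>0$ exactly when the supports have no *common period*, that is, no $j\ne0$ with $T_n+j=T_n$ for all $n$.

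**Theorem 1.1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Assume (A1)–(A3), let $\beta\ge1$, and suppose that*

$$\sum_{n=1}^N|T_n|\ \ge\ \Big(\frac{C\beta M\log (NL)}{\alpha}\Big)^{C}\,T_{\max}^2 . \tag{3}$$

*Given $y_1,\dots,y_N$ and $M,\alpha,\beta$, the algorithm returns $h$ and all the $x_n$ exactly, up to scale and a common shift, with probability at least $1-L^{-\beta}$. Its number of operations is polynomial in $N$ and $L$.*

Operations are exact real arithmetic, elementary functions, and diagonalization of normal matrices of size at most $L$.

**Corollary 1.2.** *Assume (A1) and (A2), and put $\Xi=(C'\beta M\log NL)^{C'}$ for a large absolute constant $C'$. The conclusion of Theorem 1.1 holds in each of the following cases.*

1. *$L$ is prime, the supports are arbitrary with $T_{\max}/2\le|T_n|\le T_{\max}\le0.99L$, and $N\ge\Xi\,T_{\max}$.*
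2. *$G$ is arbitrary, no $T_n$ is invariant under a nonzero shift, and $N\ge\Xi\,T_{\max}^{C'}$.*
3. *$G$ is arbitrary, each point belongs to each support independently with probability $\bar T/L$, where $1\le\bar T\le L/2$, and $N\ge\Xi\,\bar T$. Here (A2) is assumed conditionally on the supports.*

Conversely, Section 3 shows that if the supports have a common period, no algorithm can guarantee exact recovery, for any $N$.

Compared with [1], the supports are no longer random, the condition $L\gtrsim N$ disappears, and $T_{\max}^2$ inputs become $T_{\max}$. The amplitude model is different, since [1] has random signs rather than Gaussian amplitudes. No result of [1] is used. Case 3 with $M=1$ is the model of [6, 7]. At constant density, the count $L^{4.5}$ becomes $L$ up to log factors.

### 1.3 Why it works

Averaging $|\hat y_n|^2$ gives $|\hat h|$, so the problem is to find the phase $\theta$ of $\hat h$. For each frequency increment $m$, consider the vectors $a\mapsto\hat x_n[a+m]\overline{\hat x_n[a]}$. Whatever the supports, their second moment matrix has nonnegative entries and constant row sums. Its Perron vector is therefore constant. The same matrix built from the whitened data reveals $\theta[a+m]-\theta[a]$, up to a constant depending on $m$.

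Arbitrary supports create two difficulties.

First, the informative increments may form only a fraction $\rho\approx1/T_{\max}$ of all frequencies, as happens when the supports are intervals. Each one is estimated with an error slightly below $\sqrt\rho$, and integrating them can amplify errors by $1/\rho$. We show that every Fourier coefficient of the error is below $\rho$, and that the $k$-th worst mode is amplified by only about $1+1/(k\rho)$. The resulting series converges.

Second, a shift may move only one spike out of a support while all the others stay inside. In a reweighted least squares version of (2), small positive weights left on the support can then outweigh the useful equations. We use weights whose Fourier transform vanishes near the origin, so that their contributions on the support cancel.

Several ingredients are borrowed. Phase estimation from polyspectra is classical (Lii et al. 1982 [12], Matsuoka et al. 1984 [13]), and Chen et al. 2018 [14] invert the bispectrum with an eigenvector. Correcting an approximate cocycle by averaging is in the spirit of Kazhdan 1982 [15]. The signed weights are related to the Hessians of characteristic functions used by Yeredor 2000 [16] and Goyal et al. 2014 [17]. The whitening step is that of [5–7].

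## 2. PROOF OF THEOREM 1.1

Write $T=T_{\max}$. It is enough to obtain success probability $3/4$ when $\beta=1$.

To see this, distribute the inputs at random into $J=\lceil16\beta\log L\rceil$ groups. By Bernstein's inequality, except with probability $(L+2)J\exp(-c'\alpha^2S/(JT))\le L^{-\beta}/2$, each group has between $S/(2J)$ and $2S/J$ spikes, and its own function $b$ is at least $(b-\alpha S/2)/J$. Here $c'>0$ is absolute. Each group then satisfies (A3) with $\alpha/4$. Given the partition, the runs on the different groups are independent. A majority vote on the filter, modulo shift and scale, fails with probability at most $e^{-J/8}\le L^{-\beta}/2$. The inputs follow by division in the Fourier domain.

**Conventions.** Let $\Lambda=\lceil C_0M^2\alpha^{-1}\log NL\rceil$, with $C_0$ a large absolute constant. We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le\Lambda^{O(1)}Y$ with an absolute exponent.

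An event is *negligible* if its probability is at most $(NL\Lambda)^{O(1)}2^{-\Lambda}$. We discard $(NL\Lambda)^{O(1)}$ such events, whose total probability is below $1/8$ when $C_0$ is large.

Put $R=20\Lambda^2$ and
$$W(m)=\frac1R\sum_n|\hat D_n[m]|^2,\qquad K=\frac1R\sum_{n,t}D_n[t]^2,\qquad \kappa=\frac{T}{\sqrt K}.$$
By Parseval, Cauchy–Schwarz and (A2),

$$\frac1L\sum_mW(m)=K,\qquad W(m)\le TK,\qquad \frac SR\le K\le\frac{M^2S}R,\qquad \kappa\ge N^{-1/2}. \tag{4}$$

The constant $C$ in (3) is chosen last. Consequently, **any quantity $\tilde O(\kappa)$ is smaller than any prescribed power of $1/\Lambda$.**

The algorithm assigns each input independently to one of $R$ batches, and every step that uses new data takes a fresh batch. Let $\delta$ be the unit impulse and $\|\cdot\|$ the Euclidean or operator norm. The theorem follows from two propositions.

**Proposition 1 (Initial filter).** *Outside a negligible event, one can compute from $16\Lambda^2+3$ batches a real filter $d_0$ and a linear form $\ell$, with $\ell(d_0)=1$, for which the following holds. There are $s\in G$, a real $c$ with $1/\Lambda\le|c|\le3$, and $w\in\mathbb R^G$ such that, with $u(d)=c^{-1}(d*h)[\,\cdot+s]$,*
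$$\ell(d)=w^{\mathsf T}u(d)\ \text{ for all }d,\qquad w[0]=1,\qquad \|w-\delta\|\lesssim\kappa,\qquad\|u(d_0)-\delta\|\lesssim\kappa .$$

**Proposition 2 (Exact recovery).** *Given such $d_0$ and $\ell$, one can compute from $\Lambda+1$ further batches the filter $d$ with $u(d)=\delta$. This fails only on a negligible event and on an event of probability at most $2/\Lambda$.*

The total failure probability is at most $1/8+2/\Lambda\le1/4$. The operation count will be clear from the constructions, since (3) implies $R\le N$.

We use two standard facts.

**(F1)** If $Y$ is a polynomial of degree at most 4 in Gaussian variables, then $\mathbb E|Y|^4\le C_1(\mathbb E|Y|^2)^2$ and $\mathbb P\big(|Y|>C_1r^2(\mathbb E|Y|^2)^{1/2}\big)\le e^{-r}$ for $r\ge1$, with $C_1$ absolute (hypercontractivity, [18, Chapters 5–6]).

**(F2)** Let $Y_n$ be independent centered Hermitian matrices of size at most $L$, with $\|Y_n\|\le\Theta$ and $\|\sum\mathbb EY_n^2\|\le V$. Then $\mathbb P(\|\sum Y_n\|\ge r)\le2L\exp(-r^2/(2V+2\Theta r/3))$ (matrix Bernstein inequality, [19, Theorem 1.4]).

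Both propositions rely on the next two lemmas.

**Lemma 2.1 (Concentration).** *Let $Y_n\succeq0$ be at most $N$ independent matrices of size at most $L$. Assume $\|\sum\mathbb EY_n\|\le\lambda$ and $\mathbb P(\|Y_n\|>\Theta r^2)\le Le^{-r}$ for $r\ge1$. Outside a negligible event,*
$$\Big\|\sum_n(Y_n-\mathbb EY_n)\Big\|\lesssim\sqrt{\Theta\lambda}+\Theta .$$

*Proof.* Let $Y_n'=Y_n\mathbf 1\{\|Y_n\|\le\Theta\Lambda^2\}$. Outside a negligible event, $Y_n'=Y_n$ for all $n$. The truncation changes the mean of the sum by $O(NL\Theta\Lambda^2e^{-\Lambda})\le\Theta$. Since $\mathbb EY_n'^2\preceq\Theta\Lambda^2\,\mathbb EY_n$, the claim follows from (F2). ∎

A *length function* is a map $\sigma:G\to[0,\infty)$ with $\sigma(0)=0$, $\sigma(-j)=\sigma(j)$ and $\sigma(i+j)\le\sigma(i)+\sigma(j)$. The proof of the next lemma is the usual geodesic argument in Cayley graphs.

**Lemma 2.2 (Growth).** *Let $\sigma$ be a length function and $0<r\le A$. Let $E\ni0$ be a symmetric set on which $\sigma\le r$. If the subgroup generated by $E$ contains an element with $\sigma>A$, then*
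$$|E|\le\frac{6r}A\,\#\{\sigma\le A\}.$$

*Proof.* Let $k=\lfloor A/r\rfloor\ge A/(2r)$. Elements of word length at most $k$ with respect to $E$ have $\sigma\le A$. Some element of the subgroup therefore has word length greater than $k$, so each $i\le k$ is the word length of some element $g_i$. The sets $g_{3i}+E$ with $i\ge0$ and $3i+1\le k$ are disjoint and lie in $\{\sigma\le A\}$. There are at least $k/3$ of them. ∎

For a batch $B$, let $W_B,K_B,S_B,b_B$ denote the corresponding sums over $n\in B$, without a factor $1/R$. Apply Lemma 2.1 to the random assignment, with $\Theta=M^2T^2$ for $W_B$ and $\Theta=T$ for $S_B$ and $b_B$. Outside a negligible event, for all $B$, $m$ and $j$,

$$\begin{aligned}W_B(m)&=W(m)+\tilde O(\kappa)(W(m)+K),& K_B&=K(1+\tilde O(\kappa)),\\ S_B&=\tfrac SR(1+\tilde O(\kappa)),& b_B(j)&=\tfrac1R\big(b(j)+\tilde O(\kappa)S\big).\end{aligned} \tag{5}$$

The estimate for $K_B$ is the average over $m$ of the one for $W_B$. In particular, every batch satisfies (A3) with $\alpha/2$. We now fix such an assignment, so that the batches are independent.

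### 2.1 Proof of Proposition 1

For functions of the frequency we use $\langle f,f'\rangle=L^{-1}\sum_af[a]\overline{f'[a]}$, with norm $\|f\|_2$. The characters $\chi_\tau[a]=e(-a\tau)$ form an orthonormal basis. Let $\Delta_mf[a]=f[a+m]-f[a]$, and write $\hat h=|\hat h|e^{i\theta}$.

**Whitening.** From a first batch $B_0$, compute $p[a]=\sum_{n\in B_0}|\hat y_n[a]|^2$. Define
$$P=\sum_{n\in B_0}\sum_tD_n[t],\qquad g[a]=\Big(\frac1P\sum_{n\in B_0}|\hat x_n[a]|^2\Big)^{-1/2}.$$
We have $K_{B_0}/M\le P\le K_{B_0}$. The sum defining $g$ has mean $P$ and variance $O(MTP)$. By (F1),

$$\frac{\hat y_n[a]}{\sqrt{p[a]}}=P^{-1/2}g[a]e^{i\theta[a]}\hat x_n[a],\qquad g[a]=1+\tilde O(\kappa/\sqrt T). \tag{6}$$

**Slices of the trispectrum.** Fix $m$. For a batch $B$, let
$$v_n[a]=\hat x_n[a+m]\overline{\hat x_n[a]},\qquad \mathcal M_Bf=\sum_{n\in B}\langle f,v_n\rangle v_n .$$
The algorithm forms the same operator with $\hat y_n/\sqrt p$ in place of $\hat x_n$. By (6), it obtains
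$$\widetilde{\mathcal M}_B=P^{-2}Z\,\Gamma\mathcal M_B\Gamma\,Z^*,\qquad Z=\mathrm{diag}(e^{i\Delta_m\theta}),\quad\Gamma=\mathrm{diag}(g[a+m]g[a]).$$

Since $\mathbb E\,\hat x_n[a]\hat x_n[a']=\hat D_n[a+a']$, Wick's formula gives
$$\sum_{n\in B}\mathbb E\,v_n[a]\overline{v_n[a']}=W_B(m)+W_B(a-a')+W_B(a+a'+m).$$
Set $\lambda=W_B(m)+2K_B$ and $q=2K_B/\lambda$. Then

$$\mathbb E\mathcal M_B=\lambda Q,\qquad Qf=(1-q)\langle f,\mathbf 1\rangle\mathbf 1+q\,\Pi f, \tag{7}$$

where
$$\Pi[a,a']=\frac{W_B(a-a')+W_B(a+a'+m)}{2LK_B}.$$
The matrices $\Pi$ and $Q$ are symmetric and doubly stochastic. They are therefore contractions for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

We have $\|v_n\|_2^2\le\max_a|\hat x_n[a]|^4$, and $\hat x_n[a]$ is Gaussian with $\mathbb E|\hat x_n[a]|^2\le MT$. Lemma 2.1 applies with $\Theta=O(M^2T^2)$. As $T/\sqrt\lambda\le\kappa$, it gives

$$\|\lambda^{-1}\Gamma\mathcal M_B\Gamma-Q\|\lesssim T/\sqrt\lambda+\kappa/\sqrt T\lesssim\kappa . \tag{8}$$

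**Informative increments.** Take a second batch $B_1$. For every $m$, let $\tilde\lambda(m)$ be the top eigenvalue of $\widetilde{\mathcal M}_{B_1}$. Compute
$$\tilde K=\frac1{3L}\sum_m\tilde\lambda(m),\qquad\omega(m)=\frac{\tilde\lambda(m)}{\tilde K}-2 .$$
By (4), (5) and (8),

$$\tilde K=P^{-2}K(1+\tilde O(\kappa)),\qquad\omega(m)=\frac{W(m)}K+\tilde O(\kappa)\Big(\frac{W(m)}K+1\Big). \tag{9}$$

For $l\ge0$ put $\rho_l=2^{-l}\Lambda$ and $\Omega_l=\{m:\omega(m)\ge1/\rho_l\}$. We call $l$ a *level* if $\Omega_l$ is nonempty. For a subgroup $H$, let $H^\perp=\{m:e(mj)=1\text{ for all }j\in H\}$.

**Lemma 2.3 (Levels).** *If $m\in\Omega_l$, then $W(m)\ge K/(2\rho_l)$. There are at most $\Lambda$ levels, and $|\Omega_l|\le2\rho_lL$. For every subgroup $H\ne\{0\}$, some level satisfies*

$$|\Omega_l\setminus H^\perp|\ge\frac{\rho_lL}{2\Lambda^2}. \tag{10}$$

*In particular, $\Omega_0$ generates $G$.*

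*Proof.* The first claim follows from (9). By (4), it implies $|\Omega_l|\le2\rho_lL$, and $\rho_l\ge1/(2T)$ at every level. The number of levels is thus at most $1+\log_2(2T\Lambda)\le\Lambda$.

The average of $|e(mj)-1|^2$ over $j\in H$ is $2$ if $m\notin H^\perp$, and $0$ otherwise. By Parseval and (A3),
$$\frac1L\sum_{m\notin H^\perp}W(m)=\frac1{2R|H|}\sum_{j\in H}\sum_n\|D_n[\,\cdot-j]-D_n\|^2\ \ge\ \frac1{R|H|}\sum_{j\in H}b(j)\ \ge\ \frac{\alpha K}{M^2}\ \ge\ \frac{3K}\Lambda .$$
By (9), $L^{-1}\sum_{m\notin H^\perp}\omega(m)\ge2/\Lambda$. The frequencies outside $\Omega_0$ contribute at most $1/\Lambda$. Any other $m$ has $\omega(m)<2/\rho_l$, where $l$ is the last level containing it. Hence
$$\sum_l\frac{2|\Omega_l\setminus H^\perp|}{\rho_lL}\ge\frac1\Lambda,$$
which gives (10). Finally, every proper subgroup of $G$ is $H^\perp$ for some $H\neq\{0\}$, so none contains $\Omega_0$. ∎

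**Phase increments.** For each $m\in\Omega_0$, start from a top eigenvector of $\widetilde{\mathcal M}_{B_1}$. Multiply it successively by $\widetilde{\mathcal M}_B$ for $16\Lambda^2+1$ fresh batches, the same ones for all $m$. Let $\psi_m$ be the entrywise argument of the result.

**Lemma 2.4 (Two bounds on the error).** *Outside a negligible event, there are real constants $\gamma_m$ and real functions $\phi_m$ such that*
$$\psi_m\equiv\Delta_m\theta+\gamma_m+\phi_m\pmod{2\pi}.$$
*For $m\in\Omega_l$ they satisfy*

$$\|\phi_m\|_\infty\lesssim\kappa\sqrt{\rho_l},\qquad|\langle\phi_m,\chi_\tau\rangle|\lesssim\kappa\rho_l\quad(\tau\ne0). \tag{11}$$

*Proof.* Fix any $m$ with $\rho:=K/W(m)\le2\Lambda$, and put $\varepsilon=\kappa\sqrt\rho$. By Lemma 2.3, it suffices to prove (11) with $\rho$ in place of $\rho_l$. We have $\rho\ge1/T$ by (4). By (5) and (6), every batch satisfies
$$T/\sqrt\lambda\lesssim\varepsilon,\qquad\|\Gamma-I\|\lesssim\varepsilon,\qquad q\le\min\Big(3\rho,\ 1-\frac1{8\Lambda}\Big).$$

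Write the current vector as a scalar multiple of $Z(\mathbf 1+f)$, with $\langle f,\mathbf 1\rangle=0$. The spectral gap of $Q$ is at least $1/(8\Lambda)$, and the perturbation in (8) is $\tilde O(\varepsilon)$. By the Davis–Kahan bound, the starting eigenvector has $\|f\|_2\lesssim\varepsilon$.

*One multiplication.* Suppose $\|f\|_2\le1$. Up to a scalar, a fresh batch replaces $\mathbf 1+f$ by

$$\Gamma Q\Gamma(\mathbf 1+f)+\Gamma\nu,\qquad \nu=\lambda^{-1}(\mathcal M_B-\mathbb E\mathcal M_B)f_1,\quad f_1=\Gamma(\mathbf 1+f). \tag{12}$$

The vector $f_1$ is independent of the batch. For a fixed test vector $f_2$, (F1) and (7) give, conditionally on the earlier batches,
$$\mathbb E|\langle\nu,f_2\rangle|^2\lesssim\lambda^{-2}\sum_{n\in B}\mathbb E|\langle f_1,v_n\rangle|^2\;\mathbb E|\langle v_n,f_2\rangle|^2\lesssim\lambda^{-1}\max_n\mathbb E|\langle v_n,f_2\rangle|^2 .$$
We test against single entries and against characters. For an entry, $\mathbb E|v_n[a]|^2\lesssim T^2$. For $\tau\ne0$,
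$$\langle v_n,\chi_\tau\rangle=\sum_tx_n[t]x_n[t-\tau]e(-mt)$$
has second moment at most $2M^2T$. The tail bound in (F1) now gives, outside a negligible event,

$$\|\nu\|_\infty\lesssim\varepsilon,\qquad|\langle\nu,\chi_\tau\rangle|\lesssim\varepsilon/\sqrt T\le\kappa\rho\quad(\tau\ne0). \tag{13}$$

For $r\in\{2,\infty\}$, the vector (12) equals $\mathbf 1+q\Pi f$ plus an error of $r$-norm $\tilde O(\varepsilon)(1+\|f\|_r)$. The case $r=2$ shows that its mean is $1+\tilde O(\varepsilon)$. After division by this mean, the new error $f'$ obeys
$$\|f'\|_r\le\Big(1-\frac1{16\Lambda}\Big)\|f\|_r+\tilde O(\varepsilon),\qquad r\in\{2,\infty\}.$$
Thus $\|f\|_2\lesssim\varepsilon$ throughout. Initially $\|f\|_\infty\le\sqrt L$, and $e^{-\Lambda}\sqrt L\le(NT)^{-1/2}\le\varepsilon$. After $16\Lambda^2$ multiplications we therefore have $\|f\|_\infty\lesssim\varepsilon$.

*The last multiplication.* Entrywise, the vector (12) is now
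$$V=\Gamma Q\Gamma\mathbf 1+q\Pi f+\nu+\tilde O(\varepsilon^2)=\mathbf 1+\tilde O(\varepsilon).$$
The first term is real, and the second is $\tilde O(\rho\varepsilon)$. Let $\phi_m$ be the principal argument of $V$. Then
$$\phi_m=\operatorname{Im}V+\tilde O(\varepsilon^2)=\operatorname{Im}\nu+\tilde O(\rho\varepsilon+\varepsilon^2)=\operatorname{Im}\nu+\tilde O(\kappa\rho).$$
Both bounds follow from (13), used at $\tau$ and $-\tau$. ∎

It remains to integrate the increments. The constants $\gamma_m$ are unknown and $\theta$ is an arbitrary function, so the angles $\psi_m$ cannot be treated as real numbers.

**Lemma 2.5 (Integration).** *From the $\psi_m$ one can compute a vector*
$$z=e^{i\gamma}e^{i(\theta+\zeta)}\chi_{-s},$$
*where $\gamma\in\mathbb R$, $s\in G$, and $\zeta$ is a real function with $\|\zeta\|_2\lesssim\kappa$.*

*Proof.* Let $c_m(\tau)=e(-m\tau)-1$, so that $\Delta_m\chi_\tau=c_m(\tau)\chi_\tau$. Define length functions
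$$\sigma_l(\tau)=\Big(\operatorname*{avg}_{m\in\Omega_l}|c_m(\tau)|^2\Big)^{1/2},\qquad\sigma_*(\tau)=\max_l\frac{\sigma_l(\tau)}{\rho_l}.$$
Let $E=\{\tau:\sigma_l(\tau)\le1\text{ for all levels }l\}$. For $\tau\notin E$, let $l(\tau)$ be the first level with $\sigma_l(\tau)>1$. For $\tau\in E\setminus\{0\}$, let it be the first level attaining $\sigma_*(\tau)$. Since $\Omega_0$ generates $G$, we have $\sigma_{l(\tau)}(\tau)>0$.

Define $\zeta=\sum_{\tau\neq0}\zeta_\tau\chi_\tau$ by

$$\zeta_\tau=\sigma_l(\tau)^{-2}\operatorname*{avg}_{m'\in\Omega_l}\overline{c_{m'}(\tau)}\,\langle\phi_{m'},\chi_\tau\rangle,\qquad l=l(\tau). \tag{14}$$

This function is real, because $l(-\tau)=l(\tau)$. The algorithm does not know it.

*Computation of $z$.* For $m,m'\in\Omega_0$, let $F_{m,m'}=\Delta_{m'}\phi_m-\Delta_m\phi_{m'}$. It is congruent to $\Delta_{m'}\psi_m-\Delta_m\psi_{m'}$ modulo $2\pi$, and $|F_{m,m'}|<\pi$ by (11). It is therefore known exactly as a real function. For $\tau\ne0$ and $l=l(\tau)$,
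$$\sigma_l(\tau)^{-2}\operatorname*{avg}_{m'\in\Omega_l}\overline{c_{m'}(\tau)}\,\langle F_{m,m'},\chi_\tau\rangle=\langle\phi_m,\chi_\tau\rangle-c_m(\tau)\zeta_\tau .$$
So $\phi_m-\Delta_m\zeta$ can be computed up to an additive constant. Subtracting it from $\psi_m$ gives angles
$$\psi'_m\equiv\Delta_m(\theta+\zeta)+\gamma_m',$$
with no error term.

Consider the unitary operators $U_mf[a]=e^{-i\psi_m'[a]}f[a+m]$. Up to a scalar, $U_m$ is translation by $m$ conjugated by $\mathrm{diag}(e^{i(\theta+\zeta)})$. These operators commute. Since $\Omega_0$ generates $G$, their joint eigenspaces are the lines spanned by $e^{i(\theta+\zeta)}\chi_{-s}$, $s\in G$. Successive diagonalization finds one such line, and we normalize its entries to modulus one.

*Size of $\zeta$.* Cauchy–Schwarz in (14) gives
$$|\zeta_\tau|^2\le\sigma_l(\tau)^{-2}\operatorname*{avg}_{m\in\Omega_l}|\langle\phi_m,\chi_\tau\rangle|^2,\qquad l=l(\tau).$$
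The first bound in (11) and Parseval yield $\sum_{\tau\notin E}|\zeta_\tau|^2\lesssim\sum_l\kappa^2\rho_l\lesssim\kappa^2$. The second yields $|\zeta_\tau|\lesssim\kappa/\sigma_*(\tau)$ on $E\setminus\{0\}$.

Let $E_r=\{\tau\in E:\sigma_*(\tau)\le r\}$. We claim that

$$E_r\ne\{0\}\quad\Longrightarrow\quad|E_r|\lesssim r. \tag{15}$$

Granting this, the $k$-th smallest value of $\sigma_*$ on $E\setminus\{0\}$ is $\gtrsim k$. Hence $\sum_{\tau\in E\setminus\{0\}}|\zeta_\tau|^2\lesssim\kappa^2\sum_kk^{-2}$, which proves the lemma.

To prove (15), let $H$ be the subgroup generated by $E_r$, and take $l$ from (10). Then
$$\operatorname*{avg}_{\tau\in H}\sigma_l(\tau)^2=\frac{2|\Omega_l\setminus H^\perp|}{|\Omega_l|}\ge\frac1{2\Lambda^2},$$
so $H$ contains an element with $\sigma_l>A:=1/(2\Lambda)$.

Next, $\sigma_l(\tau)\le1$ implies $|\operatorname{avg}_{m\in\Omega_l}e(m\tau)|\ge1/2$. By Parseval and (10),
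$$\#\{\sigma_l\le1\}\le\frac{4L}{|\Omega_l|}\le\frac{8\Lambda^2}{\rho_l}.$$
On $E_r$ we have $\sigma_l\le\min(1,r\rho_l)$. If $r\rho_l\le A$, Lemma 2.2 gives
$$|E_r|\le\frac{6r\rho_l}A\cdot\frac{8\Lambda^2}{\rho_l}=96\Lambda^3r .$$
If $r\rho_l>A$, the same bound follows from $E_r\subset\{\sigma_l\le1\}$. ∎

**End of the proof of Proposition 1.** Define a complex filter $d'$ by $\hat d'=\bar z/\sqrt{\tilde Kp}$. By (6),
$$\hat d'\,\hat h=c_0e^{-i\gamma}\,g\,e^{-i\zeta}\chi_s,\qquad c_0=(\tilde KP)^{-1/2}.$$
By (9), $(2M)^{-1/2}\le c_0\le2$. Parseval and Lemma 2.5 show that $d'*h$ is within distance $\tilde O(\kappa)$ of $c_0e^{-i\gamma}\delta[\,\cdot-s]$.

For real filters, consider the computable form
$$[d_1,d_2]=\sum_{n\in B_0}(d_1*y_n)^{\mathsf T}(d_2*y_n)=P\,\big\langle g^{-2}\,\widehat{d_1*h},\ \widehat{d_2*h}\big\rangle .$$
Let $d_0$ be whichever of $\operatorname{Re}d'$ and $\operatorname{Im}d'$ has the larger value of $[d,d]$. Since $g=1+\tilde O(\kappa)$, there is a real $c$ with $c_0/2\le|c|\le c_0$ for which $\|u(d_0)-\delta\|\lesssim\kappa$.

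Set $\ell(d)=[d_0,d]/[d_0,d_0]$. The displayed identity gives $\ell(d)=w^{\mathsf T}u(d)$ with $\|w-\delta\|\lesssim\kappa$. Dividing both $c$ and $w$ by $w[0]=1+\tilde O(\kappa)$ gives $w[0]=1$ and preserves the other estimates. ∎

### 2.2 Proof of Proposition 2

Condition on the batches already used, and replace each $x_n$ by $x_n[\,\cdot-s]$. This leaves $S_B$ and $b_B$ unchanged, and now $d*y_n=c\,u(d)*x_n$. By (A1), the map $d\mapsto u(d)$ is a linear bijection. The constraint $\ell(d)=1$ means $u(d)\in\delta+w^\perp$.

Define
$$\Phi(r)=\frac{\sin3r-\sin r}{2r}=\frac12\int_1^3\cos(\xi r)\,d\xi .$$
Then $|\Phi(r)|\le1$ and $|r\Phi(r)|\le1$ for all $r$, and $\Phi(r)\ge1/2$ for $|r|\le1/3$.

Let $\eta_i=2^{-i}\Lambda^{-3}$. For $i=0,\dots,\Lambda-1$, take a fresh batch $B$ and let $d_{i+1}$ solve

$$\text{minimize}\quad\sum_{n\in B}\sum_t\Phi\Big(\frac{(d_i*y_n)[t]}{\eta_i}\Big)\,(d*y_n)[t]^2\qquad\text{subject to}\quad\ell(d)=1. \tag{16}$$

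Some of the weights are negative. We will see that the objective is nevertheless strictly convex on the feasible set, so (16) amounts to a linear system.

**A weighted norm.** Fix a batch $B$. Let
$$\mu=\frac{\alpha S_B}{48T},\qquad\text{so that}\quad \mu\ge1,\quad \frac T\mu\lesssim\kappa^2,\quad \frac{S_B}\mu\lesssim T .$$
The function $b_B$ is a length function, and every nontrivial subgroup contains an element with $b_B>A:=\alpha S_B/4$. Moreover, $\sum_j(S_B-b_B(j))=\sum_{n\in B}|T_n|^2\le TS_B$, so $\#\{b_B\le A\}\le2T$.

For $k\le T$, let $r>0$ be the $k$-th smallest value of $b_B$ on $G\setminus\{0\}$. If $r\le A$, Lemma 2.2 applied to $\{b_B\le r\}$ gives $k\le12Tr/A$, that is, $r\ge k\mu$. If $r>A$, the same inequality is immediate.

Put $\bar b(0)=\mu$ and $\bar b(j)=b_B(j)$ for $j\neq0$. We have shown that

$$\bar b\ge\mu,\qquad\sum_{j\in J}\frac1{\bar b(j)}\lesssim\frac1\mu\quad\text{for every set }J\text{ with }|J|\le T. \tag{17}$$

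Write $\|v\|_b^2=\sum_j\bar b(j)v[j]^2$. Define $X_{n,t}[j]=x_n[t-j]/\sqrt{\bar b(j)}$, so that
$$(v*x_n)[t]=X_{n,t}^{\mathsf T}(\bar b^{1/2}v).$$
Each $X_{n,t}$ has at most $T$ nonzero entries. By (17) and Minkowski's inequality, $\mathbb E\|X_{n,t}\|^8\lesssim\mu^{-4}$.

**Lemma 2.6 (Off the supports).** *Outside a negligible event, every $v\in w^\perp$ satisfies*
$$\sum_{n\in B}\sum_{t\notin T_n}(v*x_n)[t]^2\ge\tfrac34\|v\|_b^2 .$$

*Proof.* Let $Y_n=\sum_{t\notin T_n}X_{n,t}X_{n,t}^{\mathsf T}$. The matrix $\sum_{n\in B}\mathbb EY_n$ is diagonal, with entries
$$\bar b(j)^{-1}\sum_{n\in B}\sum_{t\notin T_n}D_n[t-j].$$
These vanish at $j=0$ and lie in $[1,M]$ elsewhere. Also $\|Y_n\|\le\max_a|\hat x_n[a]|^2/\mu$. Lemma 2.1, with $\Theta=O(MT/\mu)$, bounds the deviation of $\sum Y_n$ from its mean by $\tilde O(\kappa)$. The sum in the statement is thus at least $(1-\tilde O(\kappa))\|v\|_b^2-\mu\,v[0]^2$.

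On $w^\perp$ we have $v[0]=-(w-\delta)^{\mathsf T}v$. Hence $\mu\,v[0]^2\lesssim\kappa^2\mu\|v\|^2\le\kappa^2\|v\|_b^2$. ∎

**Lemma 2.7 (Contraction).** *Let $\eta=\eta_i/|c|$, and assume $\|u(d_i)-\delta\|\le\eta/\Lambda$. Outside a negligible event and an event of probability at most $2\Lambda^{-2}$, problem (16) has a unique solution, and*
$$\|u(d_{i+1})-\delta\|\le\frac\eta{2\Lambda}.$$

*Proof.* Note that $\eta\le\Lambda^{-2}$. Put $z_{n,t}=(u(d_i)*x_n)[t]$. Since $\Phi$ is even, the weights in (16) are $\Phi_{n,t}=\Phi(z_{n,t}/\eta)$.

The difference $z_{n,t}-x_n[t]$ is Gaussian, with variance at most $M\eta^2/\Lambda^2$. Outside a negligible event,

$$|z_{n,t}-x_n[t]|\le\eta/3\qquad\text{for all }n\in B,\ t\in G. \tag{18}$$

In particular, all weights off the supports are at least $1/2$.

The supports contribute through the matrix and the vector
$$\mathcal A=\sum_{n\in B}\sum_{t\in T_n}\Phi_{n,t}\,X_{n,t}X_{n,t}^{\mathsf T},\qquad\mathbf a=\sum_{n\in B}\sum_{t\in T_n}\Phi_{n,t}\,x_n[t]\,X_{n,t}.$$
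We claim that

$$\mathbb E\|\mathcal A\|_F^2\lesssim\kappa^2,\qquad\mathbb E\|\mathbf a\|^2\lesssim\eta^2T. \tag{19}$$

Expand each square as a sum over pairs of spikes.

*Equal spikes.* For $\mathcal A$, these terms sum to $\tilde O(S_B/\mu^2)=\tilde O(\kappa^2)$. For $\mathbf a$, use $|\Phi_{n,t}x_n[t]|\le\eta+|z_{n,t}-x_n[t]|$ and Cauchy–Schwarz. The terms then sum to $\tilde O(\eta^2S_B/\mu)=\tilde O(\eta^2T)$.

*Distinct spikes.* Let $(n,t)\ne(n',t')$. Their term is a sum of at most $L^2$ expectations $\mathbb E[\Phi_{n,t}\Phi_{n',t'}F(x)]$, with coefficients at most $1$, where $F$ is a monomial of degree 4. The product $\Phi_{n,t}\Phi_{n',t'}$ is an average of $e^{iY}$ over
$$Y=(\xi z_{n,t}+\xi'z_{n',t'})/\eta,\qquad1\le|\xi|,|\xi'|\le3 .$$
The variables $x_n[t]$ and $x_{n'}[t']$ are independent, with variance at least 1. The standard deviation $\varsigma$ of $Y$ therefore satisfies
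$$\varsigma\ge\big(\sqrt2-6\sqrt M\eta/\Lambda\big)/\eta\ge1/\eta .$$
We now use the Gaussian identity
$$\mathbb E[e^{iY}F(x)]=e^{-\varsigma^2/2}\,\mathbb EF\big(x+i\operatorname{Cov}(x,Y)\big).$$
Each entry of $\operatorname{Cov}(x,Y)$ has modulus at most $\sqrt M\varsigma$. The expectation is thus
$$O\big(M^2(1+\varsigma)^4e^{-\varsigma^2/2}\big)=O\big(M^2e^{-1/(4\eta^2)}\big).$$
All distinct pairs together contribute $O(M^2N^2L^4e^{-1/(4\eta^2)})\le\eta^2/N\le\eta^2\kappa^2$. This proves (19).

By Markov's inequality, $\|\mathcal A\|\lesssim\kappa$ and $\|\mathbf a\|\lesssim\eta\sqrt T$, except with probability $2\Lambda^{-2}$.

Write $u(d)=\delta+v$ with $v\in w^\perp$. Since $x_n$ vanishes off $T_n$, the objective in (16), divided by $c^2$, equals
$$\text{const}+2\,\mathbf a^{\mathsf T}(\bar b^{1/2}v)+\sum_{n\in B}\sum_t\Phi_{n,t}\,(v*x_n)[t]^2 .$$
By Lemma 2.6 and (18), the last sum is at least $(3/8-\|\mathcal A\|)\|v\|_b^2\ge\|v\|_b^2/4$. The minimizer is therefore unique. Comparing it with $v=0$ gives $\|v\|_b\le8\|\mathbf a\|$. Finally,
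$$\|v\|\le\|v\|_b/\sqrt\mu\lesssim\eta\sqrt{T/\mu}\lesssim\kappa\eta,$$
so $\|v\|\le\eta/(2\Lambda)$. ∎

**End of the proof of Proposition 2.** The hypothesis of Lemma 2.7 holds for $i=0$ by Proposition 1, and it propagates to $i=\Lambda$. At that point $\eta=\eta_\Lambda/|c|\le2^{-\Lambda}$.

Take a last fresh batch $B$. Outside a negligible event, (18) holds, and every spike of the batch has modulus greater than $2\eta$. Indeed, the second property fails with probability at most $2NL\eta$. Therefore
$$T_n=\{t:|(d_\Lambda*y_n)[t]|>\eta_\Lambda\},\qquad n\in B,$$
and the supports in this batch are known. Solve the linear system
$$(d*y_n)[t]=0\quad(n\in B,\ t\notin T_n),\qquad\ell(d)=1 .$$
The filter with $u(d)=\delta$ is a solution, and by Lemma 2.6 it is the only one. This proves Proposition 2 and Theorem 1.1. ∎

## 3. SPECIAL CASES AND TIGHTNESS

*Proof of Corollary 1.2.* In case 1, the only nontrivial subgroup is $G$, and
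$$\frac1L\sum_jb(j)=\sum_n|T_n|\Big(1-\frac{|T_n|}L\Big).$$
So (A3) holds with $\alpha=1-T_{\max}/L\ge0.01$, while $S\ge NT_{\max}/2$.

In case 2, $b(j)\ge N$ for every $j\ne0$, and $N\le S\le NT_{\max}$. So (A3) holds with $\alpha=1/(2T_{\max})$.

In case 3, for each $j\neq0$ there are at least $L/3$ disjoint pairs $\{t-j,t\}$. Each contributes to $b(j)$ with probability at least $\bar T/(2L)$, independently over pairs and inputs. By Chernoff's bound, with probability at least $1-L^{-2\beta}$,
$$b(j)\ge\frac{N\bar T}{12}\ \ (j\ne0),\qquad \frac{N\bar T}2\le S\le2N\bar T,\qquad T_{\max}=O(\beta\bar T\log NL).$$
Then (A3) holds with $\alpha=1/48$, and we apply Theorem 1.1 with $2\beta$.

In all three cases, (3) follows by taking $C'$ large. ∎

Some aperiodicity assumption is necessary. The obstruction is the one found in [8] for a common support.

**Proposition 3 (Common periods).** *Assume (A2), and suppose the supports have a common period $j\neq0$. For any $N$, no procedure recovers every filter satisfying (A1) with probability at least $2/3$, even if it is given the supports and the variances.*

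*Proof.* Compare $h=\delta$ with $h_\epsilon=\delta+\epsilon\,\delta[\,\cdot-j]$, for $0<\epsilon<1$. Both satisfy (A1), and they do not differ by a shift and a scalar. In both cases $y_n$ is a nondegenerate Gaussian vector on $\mathbb R^{T_n}$. The covariances converge as $\epsilon\to0$, so for small $\epsilon$ the two laws of the data are at total variation distance less than $1/3$. ∎

We do not prove a lower bound matching $N\approx T_{\max}$. However, a better worst-case exponent, even for very sparse inputs, would carry over to the dense random model. An instance on a subgroup of $G$ extends by zeros to an instance on $G$, which satisfies (A1), (A2), and (A3) with $\min(\alpha,1/2)$. Arbitrary supports of size about $T$ thus include Bernoulli–Gaussian inputs of density $1/2$ and length $2T$, whenever $G$ has a subgroup of that order.

For those inputs, $T^{1-\epsilon}$ channels would provide subquadratically many scalar samples. Auddy et al. 2023 [20] give low-degree evidence that quadratically many samples are needed for efficient independent component analysis. Their result concerns unstructured mixing matrices and does not formally apply to convolutions.

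## 4. CONCLUSION

For noiseless data, Gaussian amplitudes of comparable variances and an invertible filter, efficient multichannel blind deconvolution does not require random supports. A common period prevents exact recovery. When the supports have comparable sizes and stay a constant distance from this obstruction, about $T_{\max}$ inputs suffice, up to log factors.

The logarithmic exponents were not optimized, and the algorithm has not been tested numerically. Noisy data, filters with spectral zeros, and amplitudes with only random signs are not treated. The scaling $N\gtrsim1$ suggested by the experiments of [1] is not settled by this note.
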